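\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,top=2cm,right=2cm,bottom=2cm]{geometry}

\newcommand{\bz}{\mathbb{Z}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\fdd}{\stackrel{f.d.d.}{\longrightarrow}}
\newcommand{\halmos}{\hfill$\Box$\par\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{A short proof of the Gaussian limit theorems for linear processes with tapered innovations and filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{Short title:} Gaussian limits for tapered linear processes.}
\footnotetext{\textit{MSC 2020 subject classifications.} Primary 60F05, secondary 60G22, 60G10.}
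\footnotetext{\textit{Key words and phrases.} Linear processes, tapered filters, tapered Pareto distribution, Lindeberg condition.}}

\begin{abstract}
We consider partial sums of linear processes whose filter $a_i\sim i^{-\beta}$ is cut off at a level $\lambda(n)\to\infty$ and whose innovations are centered Pareto variables under hard tapering. Paulauskas proved that the finite-dimensional distributions have Gaussian limits in nine cases, which combine long-range, short-range or negative dependence with strong, weak or moderate tapering of the filter. We prove all nine by one argument. The rescaled coefficients of the partial sum converge pointwise and have a square integrable majorant, and this gives both the limit covariance and the Lindeberg condition. The argument also covers centered non-tapered innovations and shows, as Paulauskas conjectured, that finite variance is enough for them.
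\end{abstract}

\section{Introduction}

In \cite{P21} Paulauskas found the Gaussian limits for sums of a linear process in which both the filter and the innovations are tapered. Let
\begin{equation}\label{lin}
X_k^{(n)}=\sum_{0\le i\le\lambda(n)}a_i\,\e^{(n)}_{k-i},\quad k\in\bz,
\qquad
S_n(t,X^{(n)})=\sum_{k=1}^{[nt]}X_k^{(n)},\quad t\ge0,
\end{equation}
where for each $n$ the innovations $\e_k^{(n)}$, $k\in\bz$, are independent and identically distributed (i.i.d.), and $[x]$ is the largest integer not exceeding $x$. Throughout the paper
\begin{equation}\label{filter}
a_i\sim i^{-\beta}\quad\text{as } i\to\infty,
\end{equation}
and one of the following conditions holds:
\begin{itemize}
\item[(i)] $1/2<\beta<1$ (long-range dependence);
\item[(ii)] $\beta>1$ and $\sum_{i\ge0}a_i\ne0$ (short-range dependence);
\item[(iii)] $1<\beta<3/2$ and $\sum_{i\ge0}a_i=0$ (negative dependence).
\end{itemize}
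For the cut-off level $\lambda(n)\ge0$ we assume
\begin{equation}\label{taper}
\lambda(n)\to\infty,\qquad \lambda(n)/n\to c\in[0,\infty].
\end{equation}
The tapering of the filter is called strong if $c=0$, weak if $c=\infty$, and moderate otherwise. In \cite{P21} these types are represented by $\lambda(n)=n^{\gamma_1}$ with $0<\gamma_1<1$, by $\lambda(n)=n^{\gamma_1}$ with $\gamma_1>1$, and by $\lambda(n)=cn$. Together with (i)--(iii) they give nine cases.

Without tapering, convergence of such sums to fractional Brownian motion goes back to Davydov \cite{Dav}. Sabzikar and Surgailis \cite{SS} studied exponentially tapered filters and distinguished the three types above. Chakrabarty and Samorodnitsky \cite{CS} showed that sums of independent heavy-tailed variables become asymptotically normal if the variables are tapered at a slowly growing level (hard tapering). Linear processes with such innovations were considered in \cite{P19}.

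The paper \cite{P21} proves convergence of finite-dimensional distributions (f.d.d.) in all nine cases, first for fixed innovations with a moment of order $2+\delta$ (Theorem 1 there) and then for hard tapered Pareto innovations (Theorem 7 there). The variance is computed case by case, with a further split at $t=c$ under moderate tapering. Lyapunov fractions are then estimated twice, once for each kind of innovations, and for tapered innovations with negative dependence their order has to be adapted to $\beta$. The expanded version \cite{P22} keeps this proof of Theorem 1. Remark 2 in each of the two papers conjectures that $\delta=0$ suffices, and expects that this would need new calculations in all nine cases.

Our aim is to prove both theorems without these calculations. We express the coefficients of $S_n$ through the partial sums $F(k)$ of the filter. Each of (i)--(iii) gives $F(k)\sim\kappa k^d$ for some $\kappa\ne0$ and $|d|<1/2$, and keeping only $L$ terms of the filter replaces $F(k)$ by $F(k\wedge L)$. After normalization the taper enters through the ratio $(k\wedge L)/(n\wedge L)$, and \emph{this ratio lies between $1$ and $k/n$ whatever $L$ is}. Hence one majorant serves all nine cases. It gives the variance and the Lindeberg condition together, so no moment of order above two appears. The only limit theorem that we use is the Lindeberg--Feller theorem.

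The general scheme is not new. Treating the weights of a linear form as a step function on $\bbr$ is standard, see \cite{KM} and \cite[Proposition 14.3.2]{GKS}. It is applied in \cite{SS}, with a separate argument for each type of tapering. Pointwise convergence and domination of the step functions are used for stable limits in \cite[Section 2.2]{P22}, where they are checked case by case; our limit kernel for moderate tapering appears in formula (30) of that paper. Barbe and McCormick \cite[Section 2.1]{BM} combine $L^2[0,1]$ convergence of weights, which they assume, with the Lindeberg condition for truncated heavy-tailed variables. Yu \cite{Yu} normalizes by a partial sum of the tapered filter under all three types of tapering, for an exponential taper and the boundary exponent $\beta=1$. What we add is the single estimate for all cases, Proposition \ref{kernel}, and the short route from it to both theorems. No result of these papers is used in the proofs.

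In Section \ref{sec2} we treat innovations which satisfy the Lindeberg condition, and this settles the conjecture on $\delta=0$. In Section \ref{sec3} we check that hard tapered innovations are of this kind. As in \cite{P21}, we deal only with f.d.d.\ convergence and Gaussian limits.

\section{Limit theorem for linear processes with tapered filters}\label{sec2}

In this section the innovations in (\ref{lin}) satisfy
\begin{equation}\label{lind}
E\e_1^{(n)}=0,\qquad E(\e_1^{(n)})^2=1,\qquad
\ell_n(u):=E(\e_1^{(n)})^2\ind{|\e_1^{(n)}|>u\sqrt n}\to0\quad\text{for all } u>0.
\end{equation}
If their law does not depend on $n$, the last condition follows from the finiteness of the variance.

For $k\in\bz$ put $F(k)=\sum_{0\le i<k}a_i$, so that $F(k)=0$ for $k\le0$. As $k\to\infty$,
\begin{equation}\label{F}
F(k)\sim\kappa k^d,\qquad\text{where}\quad
(d,\kappa)=\begin{cases}
\big(1-\beta,\ (1-\beta)^{-1}\big)&\text{under (i) or (iii)},\\[2pt]
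\big(0,\ \sum_{i\ge0}a_i\big)&\text{under (ii)}.
\end{cases}
\end{equation}
This is clear under (ii). Under (i) and (iii) it follows by summing (\ref{filter}), using $F(k)=-\sum_{i\ge k}a_i$ under (iii). In every case
\begin{equation}\label{par}
\kappa\ne0,\qquad |d|<1/2,\qquad \beta>1/2,\qquad d\ge1-\beta,
\end{equation}
and the proof of convergence will not distinguish between (i)--(iii) again.

Let $G(y)=0$ for $y\le0$, and put
$$
G(y)=\Big(\frac{y\wedge c}{1\wedge c}\Big)^d\quad\text{for } y>0,
\qquad h_t(x)=G(t-x)-G(-x),
$$
where the fraction is read as $1$ if $c=0$. We write $\|\cdot\|$ for the norm of $L^2(\bbr)$. Proposition \ref{kernel} will show that $\|h_t\|<\infty$, and $\|h_1\|>0$ because $h_1>0$ on $(0,1)$. Finally, let
$$
L=[\lambda(n)]+1,\qquad A_n=|\kappa|\,\|h_1\|\,\sqrt n\,(n\wedge L)^d,\qquad Z_n(t)=A_n^{-1}S_n(t,X^{(n)}).
$$

\begin{teo}\label{thm1}
Assume (\ref{filter}), one of (i)--(iii), (\ref{taper}) and (\ref{lind}). Then
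\begin{equation}\label{conv}
\{Z_n(t)\}\fdd\{U(t)\},\qquad U(t)=\frac1{\|h_1\|}\int_\bbr h_t(x)\,B(dx),
\end{equation}
where $B$ is a two-sided standard Brownian motion. The covariances of $Z_n$ converge to
\begin{equation}\label{cov}
EU(t)U(s)=\tfrac12\big(W(t)+W(s)-W(|t-s|)\big),\qquad W(t)=\|h_t\|^2/\|h_1\|^2 .
\end{equation}
The limit and the normalization have the following explicit form.

{\rm(a)} If $c=0$ or (ii) holds, then $U$ is a standard Brownian motion. Here $A_n^2=(\sum_{i\ge0}a_i)^2n$ under (ii), and $A_n^2\sim(1-\beta)^{-2}n\lambda(n)^{2(1-\beta)}$ otherwise.

{\rm(b)} If $0<c\le\infty$ and (i) or (iii) holds, then, with $H=3/2-\beta$, we have $A_n^2\sim K(c)n^{2H}$ and $W(t)=t^{2H}K(c/t)/K(c)$ for $t>0$, where
\begin{equation}\label{K}
K(z)=\int_0^1\frac{((1-y)\wedge z)^{2(1-\beta)}}{(1-\beta)^2}\,dy
+\int_0^z\Big(\int_0^{1\wedge(z-y)}(v+y)^{-\beta}dv\Big)^2dy,\qquad 0<z\le\infty .
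\end{equation}
In particular, for $c=\infty$ the limit is the fractional Brownian motion $B_H$.
\end{teo}

\begin{remark}\label{rem1}
Theorem \ref{thm1} contains \cite[Theorem 1]{P21} and extends it to $\delta=0$. In the numbering of that paper, (a) gives the cases $j=1,2,3,5,8$ and (b) gives $j=4,6,7,9$. The constants are compared at the end of this section. We have corrected some slips in the printed statement. The sum in (ii) must be non-zero, since it is a factor of the normalization. The sum in (iii) must start at $i=0$, as it does in the proof in \cite{P21}. The factor $1/2$ in (\ref{cov}) is missing there, as one sees by taking $s=t$.
\end{remark}

\noindent{\it Proof of Theorem \ref{thm1}.}
Put
$$
G_n(k)=\frac{F(k\wedge L)}{\kappa\,(n\wedge L)^d},\qquad
h_{n,t}(x)=G_n([nt]-[nx])-G_n(-[nx]).
$$
The coefficient of $\e^{(n)}_{l+1}$ in $S_n(t,X^{(n)})$ is the sum of those $a_i$ with $0\le i<L$ and $-l\le i<[nt]-l$. It equals $F(([nt]-l)\wedge L)-F((-l)\wedge L)$. Therefore
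\begin{equation}\label{repr}
Z_n(t)=\frac{\operatorname{sign}\kappa}{\|h_1\|}\cdot\frac1{\sqrt n}\sum_{l\in\bz}h_{n,t}(l/n)\,\e^{(n)}_{l+1}.
\end{equation}
The function $h_{n,t}$ has bounded support and is constant on each interval $[l/n,(l+1)/n)$.

\begin{prop}\label{kernel}
For each $t\ge0$ we have $h_{n,t}\to h_t$ pointwise, and $\sup_n|h_{n,t}|\in L^2(\bbr)$.
\end{prop}

\noindent{\it Proof of Proposition \ref{kernel}.}
Below $C$ denotes constants which depend only on the sequence $\{a_i\}$. Put
$$
y=t-x,\qquad k=[nt]-[nx],\qquad r=\frac{k\wedge L}{n\wedge L},
$$
and note that $|k-ny|<1$. If $y\le0$, then $k\le0$ and $G_n(k)=0=G(y)$. If $y>0$, then $k\wedge L\to\infty$, so (\ref{F}) and (\ref{taper}) give $G_n(k)\sim r^d\to G(y)$; for $c=0$ we simply have $r=1$ for large $n$.

Whenever $k\ge1$, relation (\ref{F}) also gives $|G_n(k)|\le Cr^d$. The ratio $r$ lies between $1$ and $k/n$, and $y/2\le k/n\le y+1$, since $ny<k+1\le2k$ and $k<ny+1$. Thus $1\wedge(y/2)\le r\le1+y$. As $G_n(k)=0$ for $k\le0$, we get for all $n$
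$$
|G_n(k)|\le C(1+y^d),\qquad y>0.
$$
We apply these facts to $t$, and to $0$ in place of $t$. They show that $h_{n,t}\to h_t$ pointwise and that $h_{n,t}=0$ on $[t,\infty)$. Since $2d>-1$, they also show that $\sup_n|h_{n,t}|$ is square integrable over $[-1,t]$.

Now let $x<-1$. Then $\kappa(n\wedge L)^dh_{n,t}(x)$ is a sum of at most $nt$ coefficients $a_i$ with $n|x|\le i<L$. If this sum is not empty, then $n\wedge L=n$. Hence, by (\ref{filter}) and (\ref{par}),
$$
|h_{n,t}(x)|\le Cn^{-d}\,nt\,(n|x|)^{-\beta}\le Ct|x|^{-\beta},
$$
and the right-hand side is square integrable over $(-\infty,-1)$.
\halmos

We now use the Lindeberg--Feller theorem \cite[Theorem 3.4.10]{Dur}. It states that if, for each $n$, the $Y_{n,l}$ are finitely many independent centered random variables, and
$$
\sum_lEY_{n,l}^2\to\tau^2<\infty,\qquad \sum_lEY_{n,l}^2\ind{|Y_{n,l}|>u}\to0\quad\text{for all } u>0,
$$
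then $\sum_lY_{n,l}$ converges in distribution to $N(0,\tau^2)$. (For $\tau=0$ this follows from Chebyshev's inequality.)

Fix $t_1,\dots,t_q\ge0$ and $w_1,\dots,w_q\in\bbr$, and put
$$
f_n=\sum_{p=1}^qw_ph_{n,t_p},\qquad f=\sum_{p=1}^qw_ph_{t_p},\qquad Y_{n,l}=n^{-1/2}f_n(l/n)\,\e^{(n)}_{l+1}.
$$
By Proposition \ref{kernel}, $f_n\to f$ pointwise and $|f_n|\le g$ for some square integrable $g:\bbr\to(0,\infty)$. Since $\ell_n\le1$, condition (\ref{lind}) and dominated convergence give
$$
\sum_lEY_{n,l}^2=\|f_n\|^2\to\|f\|^2,\qquad
\sum_lEY_{n,l}^2\ind{|Y_{n,l}|>u}\le\int_\bbr g(x)^2\,\ell_n\Big(\frac u{g(x)}\Big)\,dx\to0 .
$$
So, by (\ref{repr}), $\sum_pw_pZ_n(t_p)$ converges in distribution to $N(0,\|f\|^2/\|h_1\|^2)$, which is the law of $\sum_pw_pU(t_p)$. The Cram\'er--Wold device gives (\ref{conv}). The variances of these linear combinations converge, hence so do the covariances. Formula (\ref{cov}) follows from the identity $h_t(x)-h_s(x)=h_{t-s}(x-s)$ for $t\ge s$.

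It remains to read off (a) and (b). In (a) we have $c=0$ or $d=0$, so $h_t$ is the indicator of $[0,t)$. Thus $U$ is a Brownian motion and $A_n^2=\kappa^2n(n\wedge L)^{2d}$, which gives the stated normalizations. In (b) we have $d=1-\beta$ and $\kappa=1/d$. With $z=c/t$,
$$
\kappa(1\wedge c)^d\,t^{-d}\,h_t(x)=
\begin{cases}
((1-y)\wedge z)^d/d,& x=ty,\ \ 0\le y<1,\\[3pt]
\int_0^{1\wedge(z-y)}(v+y)^{-\beta}dv,& x=-ty,\ \ 0<y<z,
\end{cases}
$$
and $h_t(x)=0$ for all other $x$. Squaring and integrating, we get $\kappa^2(1\wedge c)^{2d}\|h_t\|^2=t^{2H}K(c/t)$. Since $(n\wedge L)/n\to1\wedge c$, this proves (b).
\halmos

Let us check that for $0<c<\infty$ the limits in (b) are the processes $U^{(7)}$ and $U^{(9)}$ of \cite{P21}, called there tapered fractional Brownian motions of the third kind. Put $z=c/t$. In (\ref{K}), split the second integral at $y=z-1$ if $z\ge1$, and the first at $y=1-z$ if $z<1$. The pieces are the integrals which define the constants of \cite{P21}, and in the notation of that paper $K(c/t)$ equals
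$$
\begin{array}{l|c|c}
 & t\le c & t>c\\ \hline
\text{under (i)} & C_6+C_4+C_5 & C_8+C_9+C_{10}\\
\text{under (iii)} & C_{15}+C_4+C_5 & C_{18}+C_{17}+C_{10}
\end{array}
$$
Hence $W(t)=t^{2H}C_{13}(t,\beta,c)$ under (i) and $W(t)=t^{2H}C_{20}(t,\beta,c)$ under (iii). These are the limit variances obtained in the proof of \cite[Proposition 3]{P21}. (In the statement of that proposition the two constants are misnumbered as $C_{19}$ and $C_{26}$.)

\section{Limit theorem for linear processes with tapered filters and innovations}\label{sec3}

Let $0<\alpha<2$, and let $\theta$ have the Pareto law $P(\theta\ge x)=x^{-\alpha}$, $x\ge1$. Let $R$ be a standard exponential variable independent of $\theta$. For a tapering level $b\ge1$ put
$$
\zeta(b)=\theta\ind{\theta<b}+(b+R)\ind{\theta\ge b},\qquad
\xi(b)=\zeta(b)-E\zeta(b),\qquad \sigma^2(b)=E\xi(b)^2 .
$$
Following \cite{CS,P21}, we speak of hard tapering when the levels $b(n)$ satisfy
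\begin{equation}\label{hard}
b(n)\to\infty,\qquad nP(\theta\ge b(n))=n\,b(n)^{-\alpha}\to\infty .
\end{equation}
For the levels $b(n)=n^\gamma$ used in \cite{P21} this means $0<\gamma<1/\alpha$. Let $\bar X^{(n)}$ be the process (\ref{lin}) whose innovations are i.i.d.\ copies of $\xi(b(n))$, and let
$$
\bar Z_n(t)=\bar A_n^{-1}S_n(t,\bar X^{(n)}),\qquad \bar A_n=A_n\,\sigma(b(n)).
$$
The next result contains \cite[Theorem 7]{P21}.

\begin{teo}\label{thm2}
Assume (\ref{filter}), one of (i)--(iii), (\ref{taper}) and (\ref{hard}). Then $\{\bar Z_n(t)\}\fdd\{U(t)\}$, where $U$ is the process from Theorem \ref{thm1}, and the covariances of $\bar Z_n$ converge to (\ref{cov}).
\end{teo}

\noindent{\it Proof of Theorem \ref{thm2}.}
We write $b=b(n)$ and omit the argument of $\zeta$, $\xi$ and $\sigma$. By Theorem \ref{thm1} it is enough to verify (\ref{lind}) for $\e_1^{(n)}=\xi/\sigma$. Let $\zeta'$ be an independent copy of $\zeta$. For $b>2$,
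$$
\sigma^2=\tfrac12E(\zeta-\zeta')^2\ge(b-2)^2P(\theta\ge b)P(\theta<2)=(1-2^{-\alpha})(b-2)^2b^{-\alpha}.
$$
Hence $\sigma\to\infty$ and $\sigma\sqrt n/b\to\infty$, by (\ref{hard}) and $\alpha<2$.

Since $0\le\zeta\le b+R$ and $0\le E\zeta\le b+1$, we have $|\xi|\le b+1+R$. Fix $u>0$, and let $n$ be so large that $u\sigma\sqrt n\ge2(b+1)$. On the event $|\xi|>u\sigma\sqrt n$ we then have $|\xi|\le|\xi|/2+R$, that is, $|\xi|\le2R$. Therefore $\ell_n(u)\le4ER^2/\sigma^2\to0$.
\halmos

\end{document}
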